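\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}

\DeclareMathOperator*{\Argmax}{Arg\,max}
\DeclareMathOperator{\Conv}{Conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Kc}{\overline{K}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{conjecture}[definition]{Conjecture}

\begin{document}

\title{The Demyanov--Ryabova conjecture holds for $n+3$ vertices and fails for $n+4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We find, in every dimension, the smallest number of vertices for which the conjecture of Demyanov and Ryabova on converting exhausters can fail.

The conjecture predicts that repeated conversion of a finite family of polytopes ends in a cycle of length at most two. Let the vertices of the polytopes span an affine space of dimension $n$. Sang proved the conjecture when there are $n+1$ vertices, and Roshchina disproved it with nine vertices in the plane.

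We prove the conjecture for every family with at most $n+3$ vertices, with no assumption on their position, and we give a counterexample with $n+4$ vertices for every $n\ge 2$. We also prove it for sufficiently neighbourly vertex sets, which can have about $3n/2$ points.
\end{abstract}

\section*{Introduction}

Exhausters, introduced by Demyanov \cite{Demyanov}, describe a positively homogeneous function by a family of convex sets, much as the subdifferential describes a sublinear function by one set. A continuous piecewise linear positively homogeneous function $h$ can be written as
$$h(x)=\min_{P\in E^*}\max_{v\in P}\langle v,x\rangle=\max_{P\in E_*}\min_{v\in P}\langle v,x\rangle,$$
where the upper exhauster $E^*$ and the lower exhauster $E_*$ are finite families of polytopes. Demyanov's converter \cite{DemyanovNewTools} produces a representation of either kind from one of the other kind. Converting twice need not give back the original family, but Demyanov and Ryabova \cite{DR} conjectured that it does so once enough conversions have been made.

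Sang \cite{Sang} proved the conjecture when the set $V$ of all vertices of the polytopes is affinely independent, and reformulated the general problem in terms of orderings of $V$. Daniilidis and Petitjean \cite{DP} noted that it holds on the line. They also proved a strong form of it when $V$ is in convex position and the family contains enough small polytopes, for instance all polytopes with $r$ vertices from $V$, where $r$ is the least number of vertices of a member. Roshchina \cite{Roshchina} then showed that the conjecture is false in general, by a planar family with nine vertices and a cycle of length four.

These results leave open how far affine independence can be relaxed if nothing is assumed about the family. The natural measure is the \emph{corank} $c=|V|-1-\dim\Conv(V)$, which counts the independent affine relations between the vertices. Sang's theorem is the case $c=0$, and Roshchina's example has $c=6$. We close this gap. The conjecture is true whenever $c\le2$ (Theorem~\ref{thm:main}), and in every dimension $n\ge 2$ it fails for some family with $c=3$ (Theorem~\ref{thm:sharp}). In particular, a smallest counterexample has exactly six vertices. For arbitrary $c$, we prove the conjecture when any $c$ vertices form a face of $\Conv(V)$ (Theorem~\ref{thm:neighbourly}). Each of the two positive results contains Sang's theorem. They do not contain the theorem of \cite{DP}, which restricts the family and leaves the number of vertices free.

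We first show that a vertex which does not settle into a 2-cycle forces affine dependencies with prescribed signs. This is already enough for the neighbourly case. We then treat corank at most two, where the dependencies can be read from a planar Gale diagram. In the last section we use Sang's orderings to verify the counterexample, which was obtained by simplifying Roshchina's.

\section*{Preliminaries}

\begin{definition}
For a polytope $P\subset\R^n$ and a direction $d\in\R^n\setminus\{0\}$, let $P_d:=\Argmax_{x\in P}\langle x,d\rangle$. For a finite nonempty family $\Omega$ of nonempty polytopes, let
$$\Omega(d):=\Conv\Big(\bigcup_{P\in\Omega}P_d\Big),\qquad F(\Omega):=\{\Omega(d)\mid d\neq0\}.$$
\end{definition}

Given $\Omega_0$, put $\Omega_{k+1}=F(\Omega_k)$.

\begin{conjecture}[Demyanov and Ryabova]\label{conj}
$\Omega_{k+2}=\Omega_k$ for all sufficiently large $k$.
\end{conjecture}

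Throughout, $V$ is the set of all vertices of members of $\Omega_0$, $C=\Conv(V)$ and $c=|V|-1-\dim C$. A point of $V$ is \emph{extreme} if it is a vertex of $C$. We write $L$ for the space of restrictions to $V$ of affine functions, $\{f>0\}$ for $\{w\in V\mid f(w)>0\}$, and $\delta_w$ for the indicator function of $w\in V$. All congruences are modulo $2$.

We will work with subsets of $V$ in place of polytopes. Let $X_0$ be the family of vertex sets of the members of $\Omega_0$, and define
$$X_k(f):=\bigcup_{P\in X_k}\Argmax_{w\in P}f(w),\qquad X_{k+1}:=\{X_k(f)\mid f\in L\}.$$

\begin{lemma}\label{lem:sets}
The following hold for every $k$.
\begin{itemize}
\item[(a)] If $f\in L$ attains its maximum at an extreme point $v$, then $v\in X_k(f)$.
\item[(b)] $\Omega_k(d)=\Conv\big(X_k(\langle\cdot,d\rangle)\big)$ for every direction $d$.
\end{itemize}
\end{lemma}
\begin{proof}
Using a direction that exposes $v$, we see by induction that $v$ belongs to a member of $X_k$ and to a member of $\Omega_k$. This gives (a), and also $C_d\subseteq\Omega_k(d)$.

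Part (b) is clear for $k=0$. If it holds for $k$, then the convex hulls of the members of $X_{k+1}$ are the members of $\Omega_{k+1}$ together with $C$, which comes from the constant functions. Since $C_d\subseteq\Omega_{k+1}(d)$, part (b) holds for $k+1$.
\end{proof}

The sequence $(X_k)$ is eventually periodic. \emph{Until the last section, we discard its initial terms and extend the rest to a periodic sequence indexed by $k\in\mathbb Z$.} The set $V$ is kept unchanged, and Lemma~\ref{lem:sets}(a) remains valid.

A \emph{half-space} is a set $\{f\ge0\}$ with $f\in L$. As $V$ is finite, the sets $\{f>0\}$ are half-spaces too. A half-space is \emph{$k$-large} if it contains a member of $X_k$. The next lemma expresses the familiar fact that conversion exchanges upper and lower exhausters of one function.

\begin{lemma}\label{lem:large}
Let $H$ be a $k$-large half-space. Then $H$ is $j$-large for all $j\equiv k$. If $j\not\equiv k$, then $H$ meets every member of $X_j$, and
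\begin{equation}\label{eq:confine}
X_j(f)\subseteq\{f\ge0\}\quad\text{whenever $f\in L$ and $f\ge0$ on $H$.}
\end{equation}
\end{lemma}
\begin{proof}
By construction, every member of $X_{i+1}$ meets every member of $X_i$. So $H$ meets all members of $X_{k\pm1}$, which gives \eqref{eq:confine} for $j=k\pm1$. Choosing $f$ with $H=\{f\ge0\}$, we see that $H$ contains $X_{k+1}(f)$ and is $(k+2)$-large. The rest follows by induction and periodicity.
\end{proof}

For $v\in V$ and $N\subseteq V$, we write $[v|N]_k$ for the statement
\begin{center}
``some member of $X_k$ contains $v$ and is disjoint from $N$''.
\end{center}
Thus $v\in X_k(f)$ if and only if $[v|N]_k$ holds for $N=\{f>f(v)\}$.

\begin{definition}
We call $(v,N)$ a \emph{pair} if there is $f\in L$ with $f(v)=0$ and $\{f>0\}=N$. For each such $f$, the half-space $\{f<0\}$ is a \emph{partner} of $(v,N)$.

An \emph{unstable pair} is a pair $(v,N)$ together with a parity, such that $[v|N]_k$ is true for some $k$ of this parity and false for another. Two unstable pairs are \emph{opposite} if their parities differ.
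\end{definition}

If no unstable pair has the parity of $k$, then $X_k(f)=X_{k+2}(f)$ for all $f$. By Lemma~\ref{lem:sets}(b), \emph{Conjecture~\ref{conj} holds for $\Omega_0$ if there are no unstable pairs.}

Finally, we recall the Gale transform (see \cite[Lecture~6]{Ziegler}). A \emph{dependency} is a vector $\lambda\in\R^V$ with $\sum_w\lambda_wf(w)=0$ for all $f\in L$, and we put $\lambda^+=\{w\mid\lambda_w>0\}$. A nonzero dependency has entries of both signs. A point $v$ is non-extreme exactly when $\lambda^+=\{v\}$ for some dependency $\lambda$. The dependencies form a space of dimension $c$, and evaluating a basis of this space at $w$ gives the \emph{Gale vector} $g_w\in\R^c$. Then:
\begin{itemize}
\item a function $f\colon V\to\R$ belongs to $L$ if and only if $\sum_wf(w)g_w=0$;
\item the dependencies are the vectors $(\ell(g_w))_{w\in V}$, where $\ell$ is a linear form.
\end{itemize}
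For $A\subseteq V$, let $K(A)$ be the set of combinations of the vectors $g_w$, $w\in A$, with \emph{all coefficients strictly positive}, where $K(\emptyset)=\{0\}$. Let $\Kc(A)$ be the closed cone that these vectors generate. If $\{v\}$, $N$ and $R$ are pairwise disjoint, the first property gives
\begin{equation}\label{eq:partner}
(v,N)\text{ is a pair with partner }R\iff K(N)\cap K(R)\ne\emptyset .
\end{equation}
By Carath\'eodory's theorem for cones, every pair has a partner whose Gale vectors are linearly independent.

\section*{Neighbourly case}

We begin with two lemmas that hold in any corank, and deduce Theorem~\ref{thm:neighbourly} from them. The first is a version for single points of Sang's observation \cite{Sang} that a supporting face of $C$ which belongs to $\Omega_k$ also belongs to $\Omega_{k+2}$. Alternating between a direction and its opposite is also used in \cite{DP}.

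\begin{lemma}\label{lem:loop}
Let $f\in L$ and $f(v)=0$. Suppose that $[v|\{f>0\}]_k$ holds and that $\{f\ge0\}$ is $(k+1)$-large. Then $[v|\{f>0\}]_j$ and $[v|\{f<0\}]_{j+1}$ hold for all $j\equiv k$.
\end{lemma}
\begin{proof}
The set $X_k(f)$ contains $v$, and it lies in $\{f\ge0\}$ by \eqref{eq:confine}. So $[v|\{f<0\}]_{k+1}$ holds. Also $\{f\le0\}$ is $k$-large, hence $(k+2)$-large. The hypotheses therefore hold for $-f$ and $k+1$. Now use induction and periodicity.
\end{proof}

We need Motzkin's transposition theorem (see \cite[Section~7.8]{Schrijver}). Let $\varphi_i$ and $\psi_j$ be finitely many linear forms on a real vector space, such that the system $\varphi_i>0$, $\psi_j\ge0$ has no solution. Then some nonnegative combination of these forms, with a positive coefficient on at least one $\varphi_i$, is zero.

\begin{lemma}\label{lem:cert}
Let $\alpha=(v,N)$ be an unstable pair with the parity of $k$, and let $R$ be a partner of $\alpha$.
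\begin{itemize}
\item[(a)] $R$ is $k$-large. In particular $R\neq\emptyset$, and $R$ meets every partner of every opposite unstable pair.
\item[(b)] Let $j\not\equiv k$ and $v\in Q\in X_j$. There is a dependency $\nu$ with $\nu^+\subseteq R\cup\{v\}$ which is nonnegative outside $Q\cup N$, negative at some point of $N$, and negative at some point of $R$.
\item[(c)] If $v$ is extreme, there is a dependency $\lambda$ with $v\in\lambda^+\subseteq R\cup\{v\}$ which is negative at some point of $R$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $f\in L$ with $f(v)=0$, $\{f>0\}=N$ and $\{f<0\}=R$.

(a) We may assume that $[v|N]_k$ holds. If $R$ is not $k$-large, then every member of $X_k$ meets $\{f\ge0\}$. Hence $\{f\ge0\}$ contains $X_k(f)$ and is $(k+1)$-large, and Lemma~\ref{lem:loop} contradicts instability. The last assertion follows from Lemma~\ref{lem:large}.

Note that $N\neq\emptyset$, since $(v,\emptyset)$ has an empty partner. Note also that a dependency which is nonpositive on $N$, and negative somewhere on $N$, must be negative somewhere on $R$, because it is orthogonal to $f$.

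(b) There is no $e\in L$ with
$$e(v)=0,\qquad e\le0\text{ on }Q,\qquad e\ge0\text{ on }R,\qquad e<0\text{ on }N.$$
Otherwise, by (a), Lemma~\ref{lem:loop} would apply to $e$ and $j$, and $[v|N]_i$ would hold for all $i\equiv k$. Motzkin's theorem gives a dependency
$$\nu=\gamma\delta_v-\sum_{w\in Q}\xi_w\delta_w+\sum_{w\in R}\eta_w\delta_w-\sum_{w\in N}\zeta_w\delta_w$$
with $\gamma\in\R$, $\xi,\eta,\zeta\ge0$ and $\zeta\ne0$. It has the required signs.

(c) There is no $e\in L$ with $e\le e(v)$ on $V$, $e\ge0$ on $R$ and $e<0$ on $N$. Otherwise, for all $j\not\equiv k$, the set $X_j(e)$ would contain $v$ by Lemma~\ref{lem:sets}(a) and miss $N$ by \eqref{eq:confine}. So there is a dependency
$$\lambda=\sum_{w\ne v}\xi_w(\delta_v-\delta_w)+\sum_{w\in R}\eta_w\delta_w-\sum_{w\in N}\zeta_w\delta_w$$
with $\xi,\eta,\zeta\ge0$ and $\zeta\neq0$. As noted above, it is negative somewhere on $R$. Hence $\xi\neq0$ and $\lambda_v>0$.
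\end{proof}

\begin{theorem}\label{thm:neighbourly}
Suppose that every set of at most $c$ points of $V$ is the intersection of $V$ with a face of $C$. Then Conjecture~\ref{conj} holds for $\Omega_0$.
\end{theorem}
\begin{proof}
All points of $V$ are extreme, by the hypothesis if $c\ge1$ and by affine independence if $c=0$. Suppose that there is an unstable pair. It has a partner with at most $c$ points, so Lemma~\ref{lem:cert}(c) gives a dependency with $1\le|\lambda^+|\le c$. Some $f\in L$ vanishes on $\lambda^+$ and is positive on the rest of $V$. Then $\sum_w\lambda_wf(w)<0$, a contradiction.
\end{proof}

\begin{example}
Any $\lfloor n/2\rfloor$ vertices of an $n$-dimensional cyclic polytope form a face \cite[Lecture~0]{Ziegler}. So the conjecture holds whenever $V$ consists of at most $n+1+\lfloor n/2\rfloor$ points of the curve $(t,t^2,\dots,t^n)$.
\end{example}

\section*{Case of corank at most two}

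In this section $c\le2$. We regard the Gale vectors as vectors in $\R^2$, adding zero coordinates if necessary. After three technical lemmas we exclude unstable pairs $(v,N)$, first for extreme $v$ and then for all $v$, and finish with the main result in Theorem~\ref{thm:main}.

Put
$$Z=\{w\in V\mid g_w=0\},\qquad W=V\setminus Z.$$
The values of a function in $L$ can be changed freely on $Z$. Hence all points of $Z$ are extreme, and $W$ is a half-space.

Suppose that an unstable pair exists. Then unstable pairs of both parities exist, because if every $X_j(f)$ is independent of $j\equiv k$, then so is $X_{j+1}$. A partner with linearly independent Gale vectors lies in $W$. So Lemma~\ref{lem:cert}(a) allows us to assume that
\begin{equation}\label{eq:W}
W\text{ is $k$-large for every }k.
\end{equation}

\begin{lemma}\label{lem:tight}
Let $(v,N)$ be an unstable pair with no one-point partner. Then it has a partner $\{r,r'\}$, which we call \emph{tight}, such that
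\begin{itemize}
\item[(a)] $g_r$ and $g_{r'}$ are linearly independent and $K(N)\subseteq K(r,r')$;
\item[(b)] if $g_w\in K(r,r')$, then $w\in N\cup\{v\}$.
\end{itemize}
Moreover, all points of $N$ are extreme, and $(v,N')$ is a pair for every $N'\subseteq N$.
\end{lemma}
\begin{proof}
A partner with linearly independent Gale vectors has exactly two points. Choose one, $\{r,r'\}$, whose cone is minimal under inclusion. The convex set $K(N)$ meets the open cone $K(r,r')$. By \eqref{eq:partner} it misses the origin and the two boundary rays, and (a) follows. Suppose that $g_w\in K(r,r')$ with $w\notin N\cup\{v\}$. Then $K(N)$ also misses the ray of $g_w$, so it meets $K(r,w)$ or $K(w,r')$. This contradicts minimality and proves (b).

By (a), we have $g_a\in\Kc(r,r')$ for all $a\in N$. So a dependency which is positive at $a$ is positive at $r$ or $r'$, and $a$ is extreme. Also $K(N')\subseteq\Kc(r,r')$, so the last claim follows from \eqref{eq:partner}.
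\end{proof}

\begin{definition}
Let $\alpha=(v,N)$ be an unstable pair with the parity of $k+1$, and let $d\in L$. We call $(d,k)$ a \emph{witness} for $\alpha$ if $X_k(d)$ contains $v$ and misses $N$. Given a witness, we put, for $u\in V$,
$$A_u=\{d>d(u)\},\qquad M_u=A_u\setminus N.$$
\end{definition}

Thus $[v|N]_{k+1}$ holds exactly when $\alpha$ has a witness $(d,k)$.

\begin{lemma}\label{lem:top}
If $(d,k)$ is a witness for $(v,N)$, then no point of $N\cap W$ maximises $d$ on $W$.
\end{lemma}
\begin{proof}
The maximisers are the points of $W$ in a face of $\Conv(W)$. If the half-space $N$ contains one of them, then it contains a vertex $m$ of that face. Choose $e\in L$ which is nonnegative on $W$, is maximised on $W$ only at $m$, and equals $-1$ on $Z$. Then $m$ is extreme. By Lemma~\ref{lem:sets}(a), \eqref{eq:confine} and \eqref{eq:W}, we have $m\in X_{k-1}(e)\subseteq W$. Since $X_{k-1}(e)$ is a member of $X_k$, we get $m\in X_k(d)$, a contradiction.
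\end{proof}

\begin{lemma}\label{lem:cause}
Let $(d,k)$ be a witness for $\alpha=(v,N)$. Then at least one of the following holds.
\begin{itemize}
\item[(i)] For some $u\in N$, the statements $[u|A_u]_j$ and $[u|M_u]_j$ are both false for $j=k$ and both true for some $j\equiv k$.
\item[(ii)] The statements $[v|A_v]_j$ and $[v|M_v]_j$ are both true for $j=k$ and both false for some $j\equiv k$.
\end{itemize}
Put $u=v$ in case (ii). In both cases $(u,A_u)$ is an unstable pair opposite to $\alpha$, and so is $(u,M_u)$ if it is a pair.
\end{lemma}
\begin{proof}
Clearly $[u|A_u]_j$ implies $[u|M_u]_j$. The converse holds if $X_j(d)$ misses $N$, because a set which meets $A_u$ and misses $M_u$ has its $d$-maximisers in $N$.

If some $u\in N$ belongs to $X_j(d)$ for some $j\equiv k$, we obtain (i). Otherwise $X_j(d)$ misses $N$ for all $j\equiv k$. As $\alpha$ is unstable, one of these sets does not contain $v$, and we obtain (ii).
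\end{proof}

\subsection*{Extreme points}

Let $\alpha=(v,N)$ be an unstable pair with $v$ extreme. No dependency has $\lambda^+=\{v\}$, so Lemma~\ref{lem:cert}(c) shows that $\alpha$ has no one-point partner. It also shows that a tight partner $\{r,r'\}$ can be labelled so that some dependency satisfies
$$\lambda^+=\{v,r\},\qquad\lambda_{r'}<0.$$
For each such $\alpha$ we fix one choice of $(r,r')$ and call it the \emph{frame} of $\alpha$. When studying $\alpha$ we write $g_w=x_wg_r+y_wg_{r'}$. Then $x$ and $y$ form a basis of the dependencies, and after scaling
$$\lambda=x-ty,\qquad t>0.$$

\begin{lemma}\label{lem:frame}
With this notation, the following hold.
\begin{itemize}
\item[(a)] $x_a\ge0$ and $y_a>0$ for all $a\in N\cap W$, and $g_a\in K(r,r')$ for some $a\in N$.
\item[(b)] Let $v\in Q\in X_j$, where $j$ does not have the parity of $\alpha$. There is a dependency $\nu=x-\tau y$ with $\tau>0$ and $\nu^+\subseteq\{v,r\}$, which is nonnegative outside $Q\cup N$ and negative somewhere on $N$. In particular $r'\in Q$.
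\item[(c)] In (b), every $w\in W\setminus(Q\cup N)$ other than $r$ has $\nu_w=0$, $x_w<0$ and $y_w<0$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For $a\in N$ we have $x_a,y_a\ge0$ by Lemma~\ref{lem:tight}(a), and $x_a\le ty_a$. So $y_a>0$ unless $g_a=0$. Some $x_a$ is positive because $K(N)\subseteq K(r,r')$.

(b) Take $\nu$ from Lemma~\ref{lem:cert}(b). Since $\nu^+\ne\{v\}$, one of $\nu_r,\nu_{r'}$ is positive and the other is negative. It remains to exclude the possibility that, after scaling, $\nu=y-\tau x$ with $\tau>0$. As $(-x)^+\neq\{v\}$, there is $w\ne v$ with $x_w<0$. Then $x_w\le ty_w\le t\tau x_w$, so $t\tau\le1$. But a point $a\in N$ with $\nu_a<0$ has $0\le x_a\le ty_a<t\tau x_a$, so $t\tau>1$.

(c) We have $\nu_w=0$ by (b), so $x_w$ and $y_w$ are nonzero and have the same sign. They are not both positive, by Lemma~\ref{lem:tight}(b).
\end{proof}

The next lemma lets us avoid case (ii) of Lemma~\ref{lem:cause}.

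\begin{lemma}\label{lem:good}
If $v$ is extreme and $\alpha=(v,N)$ has a witness $(d,k)$, then $d$ can be chosen so that $v\in X_j(d)$ for all $j\equiv k$.
\end{lemma}
\begin{proof}
Add to $d$ a small positive multiple of a function in $L$ which is maximised only at $v$. This can only shrink $X_k(d)$, and it keeps $v$ there. Lowering $d$ on $N\cap Z$ or adding a constant does not change $X_k(d)$. So we may assume that $d(v)=0$, that $d$ does not vanish on $N$, and that $d<0$ on $N\cap Z$. Choose $Q\in X_k$ with $v\in Q$ and $d\le0$ on $Q$, and let $\nu$ be as in Lemma~\ref{lem:frame}(b).

\medskip\noindent
\emph{Case 1: $d<0$ on $N$.} We will move $v$ to the top. Since $\nu$ is orthogonal to $d$, and is negative only at points of $Q\cup N$,
$$d(r)=\sum_{w\ne v,r}|\nu_w|\,d(w)\le\sum_{a\in N}|\nu_a|\,d(a)<0.$$
Hence $d(r)=\kappa\sum_{a\in N}|\nu_a|d(a)$ with $\kappa\ge1$. Put
$$b=d(r)\delta_r+\kappa\sum_{a\in N}d(a)\delta_a .$$
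Then $\sum_w\nu_wb(w)=0$ and $\sum_wx_wb(w)<0$. So $\sum_wb(w)g_w$ generates the ray $\{x=\tau y\le0\}$. By Lemma~\ref{lem:frame}(c), this ray contains $g_w$ whenever $d(w)>0$. Therefore
$$\sum_w\max(d(w),0)\,g_w=\sigma\sum_wb(w)g_w\quad\text{for some }\sigma\ge0,$$
and the function $d'=\min(d,0)+\sigma b$ belongs to $L$. It attains its maximum at $v$, so $v\in X_j(d')$ for all $j$.

Let $a\in N$ and $w\notin N$ satisfy $d(w)>d(a)$. We have $d'(a)=(1+\sigma\kappa)d(a)$. Also $d'(w)=(1+\sigma)d(w)$ if $w=r$, and $d'(w)=\min(d(w),0)$ otherwise. In both cases $d'(w)>d'(a)$. Hence $X_k(d')$ misses $N$, and $(d',k)$ is the required witness.

\medskip\noindent
\emph{Case 2: $d(a)>0$ for some $a\in N\cap W$.} We claim that $d$ itself works. If not, then $(v,A_v)$ is an unstable pair opposite to $\alpha$. Let $(s,s')$ be its frame. By Lemma~\ref{lem:cert}(a), $\{s,s'\}$ meets $\{r,r'\}$.

Let $m$ maximise $d$ on $W$. Then $m\in A_v$, and $m\notin Q\cup N$ by Lemma~\ref{lem:top}. By Lemma~\ref{lem:frame}(a) applied to $(v,A_v)$, both $g_m$ and $g_a$ lie in $\Kc(s,s')$, and neither lies on the ray of $g_s$.

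If $r\in\{s,s'\}$, then $m\ne r$, so $y_m<0<y_a$. This is impossible in a cone generated by $g_r$ and one other vector. So $\{s,s'\}=\{r',w\}$ with $w\ne r,v$. From $\nu_{r'}<0$, $\nu_w\le0$ and $\nu_m\ge0$ we see that $\nu_m=0$ and that $g_m$ lies on the ray of $g_w$. Hence $s=r'$, and $x_w<0$ by Lemma~\ref{lem:frame}(c). Now $x_a\ge0$ puts $g_a$ on the ray of $g_s$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:next}
Let $\alpha=(v,N)$ be an unstable pair with $v$ extreme and with frame $(r,r')$. Then there is an opposite unstable pair $\beta=(u,M)$ such that $u\in N$, $u$ is extreme, $M\cap N=\emptyset$, and the frame of $\beta$ is $(r',v)$.
\end{lemma}
\begin{proof}
By periodicity, there is $k$ such that $k+1$ has the parity of $\alpha$, $[v|N]_{k-1}$ is false and $[v|N]_{k+1}$ is true. Take a witness $(d,k)$ as in Lemma~\ref{lem:good}. Then case (i) of Lemma~\ref{lem:cause} holds for some $u\in N$, and $u$ is extreme by Lemma~\ref{lem:tight}. Put $M=M_u$. By Lemma~\ref{lem:tight} applied to $(u,A_u)$, $\beta=(u,M)$ is a pair. So $\beta$ is an unstable pair opposite to $\alpha$, and $[u|M]_k$ is false.

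Let $(s,s')$ be the frame of $\beta$, and let $\mu$ be a dependency with $\mu^+=\{u,s\}$. Then $u\in W$, and $g_u\in\Kc(r,r')$ gives $s\in\{r,r'\}$. We also note that
\begin{equation}\label{eq:yv}
s=r\ \Longrightarrow\ y_v<0 .
\end{equation}
Indeed, in this case we can scale $\mu$ so that $\mu=x-t'y$, and then $\mu-\lambda=(t-t')y$. This vector is positive at $u$ and negative at $v$, while $y_u>0$.

\medskip\noindent
\emph{Step 1: if $v\in M$, then $N\cap W=\{u\}$ and $M\cap W=\{v\}$.} We only use that $\alpha$ and $\beta$ are opposite, with $u\in N$, $v\in M$ and $M\cap N=\emptyset$. These conditions are symmetric, so $r\in\{s,s'\}$, and it suffices to prove the first equality. Suppose that $a\in N\cap W$ and $a\ne u$. Then $\mu_a\le0$.

If $s=r'$, then $s'=r$. Since $\mu_{r'}>0$, the vector $g_a$ is not on the ray of $g_{r'}$. So $g_a\in K(r,r')=K(s,s')$ by Lemma~\ref{lem:frame}(a). Tightness for $\beta$ gives $a\in M$, a contradiction.

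If $s=r$, then \eqref{eq:yv} and $g_v\in\Kc(r,s')$ give $y_{s'}<0$, so $s'\notin\{a,u,r'\}$. From $\mu_u>0\ge\mu_a$ we get $x_u/y_u>x_a/y_a\ge0$. Hence $g_a=\xi g_u+\eta g_{r'}$ with $\xi\ge0$ and $\eta>0$. The function $f=\delta_a-\xi\delta_u-\eta\delta_{r'}$ belongs to $L$ and vanishes at $v$, $s$ and $s'$. Choose $j$ of the parity of $\alpha$ such that $[v|N]_j$ holds. Then $X_j(f)$ contains $v$, and it misses $r'$ by \eqref{eq:confine} with $H=\{s,s'\}$. This contradicts Lemma~\ref{lem:frame}(b).

\medskip\noindent
\emph{Step 2: $v\notin M$.} Suppose that $v\in M$. Choose $e\in L$ which is nonnegative on $W$, is maximised on $W$ only at $u$, equals $e(u)$ on $Z\cap N$, and equals $-1$ on $Z\setminus N$. Then $X_{k-1}(e)$ contains $u$, and it misses $M\cap Z$ by \eqref{eq:confine} and \eqref{eq:W}. By Step~1 we have $N\subseteq\{e>e(v)\}$. As $[v|N]_{k-1}$ is false, $X_{k-1}(e)$ also misses $\{v\}=M\cap W$. So $[u|M]_k$ holds, a contradiction.

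\medskip\noindent
\emph{Step 3: $(s,s')=(r',v)$.} Choose $Q\in X_k$ on which $v$ maximises $d$, and let $\nu$ be as in Lemma~\ref{lem:frame}(b). By Step~2 we have $d(v)\le d(u)$, so $M$ misses $Q\cup N$. By Lemma~\ref{lem:frame}(a) for $\beta$, there is $m\in M$ with $g_m\in K(s,s')$.

Suppose that $s=r$. Then $m\ne r$, so $y_m<0$ by Lemma~\ref{lem:frame}(c). Using \eqref{eq:yv}, we can write
$$g_v=\xi g_r+\eta g_m,\qquad\eta=y_v/y_m>0,\qquad\xi=\lambda_v-\eta\lambda_m>0.$$
So $g_v\in K(s,s')$, and tightness for $\beta$ gives $v\in M$, contrary to Step~2.

Hence $s=r'$. Now $\nu_m\ge0>\nu_s$ forces $\nu_{s'}>0$, so $s'\in\{v,r\}$. If $s'=r$, then $g_m\in K(r,r')$ with $m\notin N\cup\{v\}$, which contradicts tightness for $\alpha$. So $s'=v$.
\end{proof}

\begin{proposition}\label{prop:extreme}
There is no unstable pair $(v,N)$ with $v$ extreme.
\end{proposition}
\begin{proof}
Otherwise Lemma~\ref{lem:next} gives unstable pairs $\alpha_i=(v_i,N_i)$, $i\ge0$, of alternating parities, with $v_{i+1}\in N_i$ and $N_i\cap N_{i+1}=\emptyset$. For $i\ge2$ the frame of $\alpha_i$ is $(v_{i-2},v_{i-1})$. In particular, any four consecutive points $v_i$ are distinct.

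The pairs $\alpha_i$ and $\alpha_{i+3}$ are opposite, so $\{v_{i-2},v_{i-1}\}$ meets $\{v_{i+1},v_{i+2}\}$. This forces $v_{i+2}=v_{i-2}$ for all $i\ge2$. So the cones $D_i=\Kc(v_{i-2},v_{i-1})$ satisfy $D_{i+4}=D_i$. Since $v_{i+1}\in N_i$, we also have $D_{i+3}=\Kc(v_{i+1},v_{i-2})\subseteq D_i$. Therefore
$$D_i\supseteq D_{i+3}\supseteq D_{i+6}\supseteq D_{i+9}\supseteq D_{i+12}=D_i .$$
Thus all the $D_i$ are one cone $D$, and every $g_{v_i}$ lies on its boundary. By Lemma~\ref{lem:frame}(a), some $a\in N_2$ has $g_a$ in the interior of $D$. Then $a\neq v_3$, and tightness for $\alpha_3$ gives $a\in N_3$. This contradicts $N_2\cap N_3=\emptyset$.
\end{proof}

\subsection*{Non-extreme points}

\begin{proposition}\label{prop:single}
No unstable pair has a one-point partner.
\end{proposition}
\begin{proof}
Suppose that $\alpha=(p,N)$ is unstable and has the partner $\{r\}$. Then $g_r\in K(N)$, and by Lemma~\ref{lem:cert}(a),
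\begin{equation}\label{eq:r}
\text{every partner of an unstable pair opposite to $\alpha$ contains $r$.}
\end{equation}
Let $(d,k)$ be a witness for $\alpha$, and choose $Q\in X_k$ on which $p$ maximises $d$. Lemma~\ref{lem:cert}(b) gives a dependency $\nu$ with $\nu^+=\{p\}$ and $\nu_r<0$, which vanishes on $M_p$ and is negative somewhere on $N$. It expresses $p$ as a convex combination of points of $W$, with a positive weight on some point of $N$. Let $m$ maximise $d$ on $W$. Lemma~\ref{lem:top} gives $m\notin N$ and $d(m)>d(p)$, that is, $m\in M_p$.

As $\nu_m=0>\nu_r$ and $g_m\neq0$, the vectors $g_m$ and $g_r$ are linearly independent. In this proof we write $g_w=x_wg_m+y_wg_r$. Then $\nu=\nu_ry$, so
$$y_p<0,\qquad y_w\ge0\ \text{ for }w\ne p,\qquad y_w=0\ \text{ for }w\in M_p.$$
In particular,
\begin{equation}\label{eq:axis}
g_m\in K(M)\quad\text{whenever }m\in M\subseteq M_p .
\end{equation}
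We now go through the two cases of Lemma~\ref{lem:cause}.

\medskip\noindent
\emph{Case (i): $(q,A_q)$ is unstable and opposite to $\alpha$, with $q\in N$.} By Proposition~\ref{prop:extreme}, some dependency has $\mu^+=\{q\}$. So $q\in W$, and $m\in M_q$ by Lemma~\ref{lem:top}. We have $\mu=\mu_mx+\mu_ry$ with $\mu_m,\mu_r\le0$. From $\mu_q>0$ we get $\mu_m<0$ and $x_q<0$. From $\mu_p\le0$ we then get $x_p\ge0$. Since $g_r\in K(N)$ and $x_q<0$, some $a\in N$ has $x_a>0$.

Suppose first that $(q,A_q)$ has no one-point partner. By Lemma~\ref{lem:tight}, $(q,M_q)$ is a pair, hence an unstable pair opposite to $\alpha$. The same lemma shows that the non-extreme point $p$ is not in $A_q$, so $M_q\subseteq M_p$. The vector $|y_p|g_a+y_ag_p$ is a positive multiple of $g_m$. By \eqref{eq:axis} and \eqref{eq:partner}, $\{a\}$ or $\{a,p\}$ is a partner of $(q,M_q)$. This contradicts \eqref{eq:r}.

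So $(q,A_q)$ has a one-point partner, which must be $\{r\}$. Then $\{r\}$ is $k$-large, $d(r)\le d(q)$ and $g_r\in K(A_q)$. As $m\in A_q$, some $w\in A_q$ has $x_w<0$, and clearly $w\ne p,q,r$. Write $g_w=\xi g_q+\eta g_r$. Then $\xi=x_w/x_q>0$, and $\mu_w\le0$ gives $\eta>0$. So $g_w\in K(N)$. If $w\notin N$, then $\{w\}$ is a partner of $\alpha$ which misses the partner $\{r\}$ of $(q,A_q)$, contrary to Lemma~\ref{lem:cert}(a). Hence $w\in N$.

Since $c\le2$ and $p,q$ are non-extreme, the other points of $V$ are the vertices of the simplex $C$. Let $e\in L$ be $0$ at $w$ and $r$, and $-1$ at the remaining vertices. The set $X_{k-1}(e)$ contains $w$, and by \eqref{eq:confine} it lies in the segment $[w,r]$. As $d(w)>d(r)$, we get $w\in X_k(d)\cap N$, a contradiction.

\medskip\noindent
\emph{Case (ii): $(p,A_p)$ is unstable and opposite to $\alpha$.} If $f\in L$ has $f(p)=0$ and $\{f>0\}=M_p$, then all terms of $\sum_wy_wf(w)=0$ are nonpositive, so $f(r)=0$. By Lemma~\ref{lem:cause} and \eqref{eq:r}, it follows that $(p,M_p)$ is not a pair. This has two consequences. First, by Lemma~\ref{lem:tight}, $(p,A_p)$ has a one-point partner, which must be $\{r\}$. Second, by \eqref{eq:axis} and \eqref{eq:partner}, no $g_a$ with $a\in N$ is a positive multiple of $g_m$.

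Since $g_r\in K(N)$, some $a\in N\cap W$ has $x_a\ge0$, and then $y_a>0$. The point $a$ is extreme, because a dependency which is positive at $a$ is positive at $m$ or $r$. From $g_r\in K(A_p)$ and $m\in A_p$ we get $g_a\in K(A_p)$. By \eqref{eq:r}, $\{a\}$ is not a partner of $(p,A_p)$, so $a\in A_p$.

Take $f\in L$ which is positive on $A_p$, equals $-1$ at $r$, and vanishes elsewhere. The function
$$e=(\delta_a-x_a\delta_m-y_a\delta_r)-y_af$$
belongs to $L$, vanishes outside $A_p$, and is negative on $A_p\setminus\{a\}$. From $\sum_wy_we(w)=0$ we get $e(a)\ge0$, so $e$ attains its maximum at $a$. Thus $X_{k-1}(e)$ contains $a$. It misses $A_p\setminus\{a\}$ by \eqref{eq:confine}, since $\{r\}$ is $k$-large. So $a$ maximises $d$ on this member of $X_k$, and $a\in X_k(d)\cap N$. This is again a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
If $|V|\le\dim C+3$, then Conjecture~\ref{conj} holds for $\Omega_0$.
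\end{theorem}
\begin{proof}
Suppose that $\alpha=(p,N)$ is an unstable pair, and take a witness for it. By Proposition~\ref{prop:single}, Lemma~\ref{lem:tight} applies to every unstable pair. So all points of $N$ are extreme, and Proposition~\ref{prop:extreme} excludes case (i) of Lemma~\ref{lem:cause}. Put $M=M_p$. By case (ii), and Lemma~\ref{lem:tight} applied to $(p,A_p)$, $\beta=(p,M)$ is an unstable pair opposite to $\alpha$. Also $M\cap N=\emptyset$.

As $p$ is not extreme, the vectors $g_w$ with $w\ne p$ lie in a closed half-plane. Let $\theta\in[0,\pi]$ be the polar angle in this half-plane. Choose $z\in K(N)$ and $z'\in K(M)$. Label tight partners $\{r,r'\}$ of $\alpha$ and $\{s,s'\}$ of $\beta$ in order of increasing angle. Exchanging $\alpha$ and $\beta$ if necessary, we have
$$\theta(g_r)<\theta(z)\le\theta(z')<\theta(g_{s'}).$$
Hence $z=\xi z'+\eta g_r$ and $z'=\xi'z+\eta'g_{s'}$, with $\xi,\xi'>0$ and $\eta,\eta'\ge0$. By \eqref{eq:partner}, $\alpha$ has a partner inside $M\cup\{r\}$, and $\beta$ has a partner inside $N\cup\{s'\}$. These two sets are disjoint, which contradicts Lemma~\ref{lem:cert}(a). So there are no unstable pairs.
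\end{proof}

\section*{Sharpness of the bound using orderings of the vertices}

We return to sequences that start at $k=0$. Call a direction $d$ \emph{generic} if $\langle\cdot,d\rangle$ is injective on $V$. Following Sang \cite{Sang}, we record such a direction by the word which lists $V$ in decreasing order of $\langle\cdot,d\rangle$. Let $Y_0$ be the family of vertex sets of the members of $\Omega_0$, and define
$$Y_k(d):=\bigcup_{P\in Y_k}\Argmax_{w\in P}\langle w,d\rangle,\qquad Y_{k+1}:=\{Y_k(d)\mid d\text{ generic}\}.$$
For generic $d$, the set $Y_k(d)$ is found by taking from each member of $Y_k$ the letter that comes first in the word. The next lemma is a form of Sang's reformulation, and we include a proof for completeness.

\begin{lemma}[Sang]\label{lem:generic}
$\Omega_k(d)=\Conv(Y_k(d))$ for all $k\ge0$ and all directions $d$.
\end{lemma}
\begin{proof}
This is clear for $k=0$. Assume it for $k$. The convex hulls of the members of $Y_{k+1}$ then belong to $\Omega_{k+1}$, so $\Conv(Y_{k+1}(d))\subseteq\Omega_{k+1}(d)$.

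Conversely, let $P=\Omega_k(e)$ be a member of $\Omega_{k+1}$, and let $v$ be a vertex of $P_d$. Then $v$ is a vertex of $P'_e$ for some $P'\in\Omega_k$. There are generic directions $e'$ arbitrarily close to $e$ with $P'_{e'}=\{v\}$. If $e'$ is close enough, then $v\in\Omega_k(e')\subseteq P$. As $v$ is a vertex of $P$, it belongs to $Y_k(e')$, and it maximises $\langle\cdot,d\rangle$ there. So $v\in Y_{k+1}(d)$.
\end{proof}

\begin{theorem}\label{thm:sharp}
For every $n\ge2$ there is a family $\Omega_0$ in $\R^n$ with $\dim C=n$ and $|V|=n+4$, for which $(\Omega_k)$ ends in a cycle of length exactly four.
\end{theorem}
\begin{proof}
Let first $n=2$. Label the points
$$(-2,0),\quad(-1,2),\quad(-1,3),\quad(1,3),\quad(1,2),\quad(2,0)$$
by $1,\dots,6$, in this order, and let $\Omega_0$ consist of the four triangles with vertex sets
$$Y_0=\{123,\ 456,\ 135,\ 246\}.$$
Reflection in the vertical axis exchanges $i$ and $7-i$ and preserves $Y_0$. So it suffices to consider the directions $d=(1,s)$. In the table below, the family $Y_{k+1}$ consists of the sets in the column $Y_k(d)$ and their mirror images.
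$$
\renewcommand{\arraystretch}{1.15}
\begin{array}{c|c|ccccc}
s&\text{word}&Y_0(d)&Y_1(d)&Y_2(d)&Y_3(d)&Y_4(d)\\ \hline
(2,\infty)&435261&34&23456&34&2456&34\\
(3/2,2)&453261&345&2456&345&2456&345\\
(1,3/2)&453621&345&456&345&456&345\\
(1/2,1)&456321&345&456&3456&456&3456\\
(1/3,1/2)&465321&345&456&3456&456&3456\\
(0,1/3)&645321&356&456&3456&456&356\\
(-1/3,0)&654231&256&456&256&456&256\\
(-1/2,-1/3)&654213&256&456&256&456&256\\
(-1,-1/2)&654123&156&456&156&456&156\\
(-3/2,-1)&651423&156&1456&156&1456&156\\
(-2,-3/2)&615423&16&1456&16&1456&16\\
(-\infty,-2)&615243&16&12456&16&12456&16
\end{array}
$$
The table shows that $Y_5=Y_1\cup Y_3$, and that $Y_3(d)\subseteq Y_1(d)$ for all generic $d$. Hence $Y_5(d)=Y_1(d)$ for these directions, and $Y_6=Y_2$. By Lemma~\ref{lem:generic}, $\Omega_7=\Omega_3$.

For $d=(1,1/4)$ we have $Y_2(d)=3456$ and $Y_4(d)=356$. These sets have different convex hulls, because the point $4$ is extreme. So $\Omega_{4i+2}\ne\Omega_{4i+4}$ for all $i\ge0$, and the cycle has length four.

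For $n>2$, place this example in the first two coordinates, and let $E$ be the set of the other $n-2$ standard basis vectors. Keeping the notation $Y_k$ for the planar families, put
$$\widetilde Y_k=\{P\cup T\mid P\in Y_k,\ T\subseteq E\},$$
and let $\Omega_0$ consist of the convex hulls of the members of $\widetilde Y_0$. If $d$ is generic and $\bar d$ is its planar part, then
$$\widetilde Y_k(d)=Y_k(\bar d)\cup\Big\{z\in E\ \Big|\ \langle z,d\rangle>\min_{w\in Y_k(\bar d)}\langle w,\bar d\rangle\Big\}.$$
The last $n-2$ coordinates of $d$ can be chosen to make the second set any subset of $E$. So $(\widetilde Y_k)$ is the sequence generated by $\widetilde Y_0$, and $\widetilde Y_6=\widetilde Y_2$. If $\bar d=(1,1/4)$ and the other coordinates are sufficiently negative, then $\widetilde Y_2(d)=3456$ and $\widetilde Y_4(d)=356$. We conclude as before.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:sharp} together show that, for each $n\ge2$, the least number of vertices of an $n$-dimensional counterexample to the Demyanov--Ryabova conjecture is exactly $n+4$. Our examples have two non-extreme vertices, and we do not know whether the conjecture holds for every vertex set in convex position.

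\begin{thebibliography}{9}

\bibitem{DP}
A.~Daniilidis and C.~Petitjean.
A partial answer to the Demyanov--Ryabova conjecture.
\emph{Set-Valued Var. Anal.}, 26(1):143--157, 2018.

\bibitem{Demyanov}
V.~F. Demyanov.
Exhausters of a positively homogeneous function.
\emph{Optimization}, 45(1--4):13--29, 1999.

\bibitem{DemyanovNewTools}
V.~F. Demyanov.
Exhausters and convexificators---new tools in nonsmooth analysis.
In \emph{Quasidifferentiability and related topics}, pages 85--137. Kluwer, Dordrecht, 2000.

\bibitem{DR}
V.~F. Demyanov and J.~A. Ryabova.
Exhausters, coexhausters and converters in nonsmooth analysis.
\emph{Discrete Contin. Dyn. Syst.}, 31(4):1273--1292, 2011.

\bibitem{Roshchina}
V.~Roshchina.
The Demyanov--Ryabova conjecture is false.
arXiv:1803.05614, 2018.

\bibitem{Sang}
T.~Sang.
On the conjecture by Demyanov--Ryabova in converting finite exhausters.
\emph{J. Optim. Theory Appl.}, 174(3):712--727, 2017. arXiv:1601.06382.

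\bibitem{Schrijver}
A.~Schrijver.
\emph{Theory of linear and integer programming}.
Wiley, Chichester, 1986.

\bibitem{Ziegler}
G.~M. Ziegler.
\emph{Lectures on polytopes}, volume 152 of \emph{Graduate Texts in Mathematics}.
Springer, New York, 1995.

\end{thebibliography}

\end{document}
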